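# PARALLEL BOUND-CONSTRAINED QUADRATIC PROGRAMMING AND LINEAR COMPLEMENTARITY: A TIGHT EQUIVALENCE BETWEEN CONDITIONING AND CIRCUIT DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly convex bound-constrained quadratic program with condition number $\kappa$ can be solved in about $\sqrt\kappa$ parallel steps. We prove that the exponent $1/2$ can be lowered if and only if the depth of every Boolean circuit can be lowered polynomially. In this statement algorithms are nonuniform circuits of quasi-polynomial size, polylogarithmic factors in the input length are ignored, and the relative error is $1/10$. The algorithm may read the whole matrix, use randomness, and solve arbitrary linear systems. The proof encodes any circuit of size $S$ and depth $T$ in a quadratic program with $2^{O(\log^3S)}$ variables and condition number $O(T^2\log^8S)$. The same equivalence holds for linear complementarity problems whose projected gradient splitting has iteration matrix of Euclidean norm at most $1-1/\kappa$. For general strongly monotone problems it holds with exponent $1$. Hence, unless such a depth reduction exists, a two-phase method with parallelizable iterations can at best take the square root of the worst-case number of splitting iterations.

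**Key words.** quadratic programming, linear complementarity, splitting methods, two-phase methods, parallel complexity, condition number

**AMS subject classifications.** 90C20, 90C33, 90C60, 65K05, 65Y05, 68Q17

## 1. Introduction.

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for $x$ with

$$\text{LCP}(q,M)\qquad x\ge0,\quad Mx+q\ge0,\quad \langle x,Mx+q\rangle=0 .$$

When $M$ is symmetric positive definite, these are the optimality conditions of the bound-constrained quadratic program

$$\text{BQP}(q,M)\qquad \underset{x\ge0}{\text{minimize}}\ \ \tfrac12\langle x,Mx\rangle+\langle q,x\rangle .$$

Two-phase methods [15, 18, 23] alternate matrix splitting iterations with linear solves on a predicted set of free variables. Robinson, Feng, Nocedal, and Pang [23] prove convergence of such a method for asymmetric problems when the splitting iteration contracts, and they observe that the linear solves reduce the iteration count. How large can this gain be in the worst case? With contraction factor $1-1/\kappa$, the splitting alone takes about $\kappa$ iterations. A classical iteration using one inverse matrix takes about $\sqrt\kappa$. It is natural to hope that better subspaces or preconditioners give more.

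The classical $\sqrt\kappa$ lower bounds [19, 20], and their recent versions for randomized algorithms [7, 24], do not exclude this. They allow access to $M$ only through products, and their hard instances are unconstrained, so a single linear solve finishes them. A linear solve takes only polylogarithmic parallel time [2, 6]. Any obstacle must therefore come from the constraints, and it must survive when the algorithm sees all of $M$.

We show that the obstacle is exactly the sequential nature of general computation. Theorem 3.4 encodes a circuit of size $S$ and depth $T$ in a BQP with $\kappa=O(T^2\log^8S)$, and in a strongly monotone LCP with $\kappa=O(T\log^4S)$. The dimension is quasi-polynomial in $S$, and only $q$ depends on the input of the circuit. Theorem 4.2 deduces that, for nonuniform circuits of quasi-polynomial size and up to polylogarithmic factors, BQPs can be solved to relative error $1/10$ in depth $\kappa^{\sigma/2}$ if and only if every circuit of depth $T$ can be replaced by one of depth $T^\sigma$. Both theorems are unconditional. The resulting lower bound for two-phase methods, Corollary 4.3, assumes that no such replacement exists for $\sigma<1$.

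Exact linear programming is P-complete [8], but the standard reduction does not keep the condition number polynomial. The closest earlier work we know is that of Kalai, Raz, and Regev [13]. They use proof systems to show that linear programs over a fixed polytope are hard to approximate, under quasi-polynomial reductions. Condon [4] studied completeness that rules out even polynomial speedups. In quantum computing, Harrow, Hassidim, and Lloyd [12] related the dependence of linear solvers on $\kappa$ to the speedup of all circuits. We know of no earlier result that identifies the critical exponent of $\kappa$ for classical algorithms that can read $M$.

Our construction borrows several ideas. The block tridiagonal form comes from Nesterov's worst-case quadratic [20] and the Feynman–Kitaev history state [14]. The encoding combines fingerprint vectors [3], tensor trains [21], Freivalds' test [9], and the layer-by-layer summation of interactive proofs [11, 17]. The step that makes the exponent tight is Lemma 3.3, which recovers a matrix from its sketches, one rank at a time, using only matrices of norm at most two.

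**Preliminaries.** For a positive integer $\kappa$ we consider three classes of matrices:

- $\mathrm{Sym}(\kappa)$: $M$ is symmetric with eigenvalues in $[1/\kappa,1]$.
- $\mathrm{Con}(\kappa)$: $\|I-M\|\le1-1/\kappa$.
- $\mathrm{Mon}(\kappa)$: $\|M\|\le1$ and $\langle x,Mx\rangle\ge\|x\|^2/\kappa$ for all $x$.

Note that $\mathrm{Sym}(\kappa)\subset\mathrm{Con}(\kappa)$. On $\mathrm{Con}(\kappa)$ the splitting $M=I+(M-I)$ satisfies Assumption 3.1 of [23] with factor $1-1/\kappa$.

If $\langle x,Mx\rangle\ge\mu\|x\|^2$ for all $x$, with $\mu>0$, then LCP$(q,M)$ has a unique solution $x^*$ [5]. If $\bar x$ solves LCP$(\bar q,M)$, complementarity gives $\langle x^*-\bar x,M(x^*-\bar x)+q-\bar q\rangle\le0$, and therefore

$$\|x^*-\bar x\|\le\|q-\bar q\|/\mu. \tag{1.1}$$

We call $\hat x$ an *approximate solution* if $\|\hat x-x^*\|\le\|x^*\|/10$.

Circuits are Boolean with fan-in two, and their size counts inputs and gates. Depth models parallel time. We write $\operatorname{polylog}N$ for $O(\log^cN)$ with a fixed constant $c$.

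A matrix class *has exponent* $\beta$ if, for all $N\ge\max(\kappa,2)$, some circuit of depth $\kappa^\beta\operatorname{polylog}N$ and size $2^{\operatorname{polylog}N}$ returns an approximate solution of every rational $N$-bit instance in the class with parameter $\kappa$.

We say that *circuits have exponent* $\sigma$ if every circuit of size $S$ and depth $T$ is equivalent to one of depth $T^\sigma\operatorname{polylog}S$ and size $2^{\operatorname{polylog}S}$.

**Notation.** Norms are Euclidean or spectral, $\mathbf 1$ is the vector of ones, and $[v]^+=\max(v,0)$. The standard basis vector indexed by $s$ is $|s\rangle$. The field with two elements is $\mathbb F$, and $\langle X,Y\rangle=\sum X_{ij}Y_{ij}$ for matrices over $\mathbb F$. The Hadamard transform on a space $\mathcal X$ of such matrices is the real orthogonal map

$$|X\rangle\mapsto|\mathcal X|^{-1/2}\sum_{Y\in\mathcal X}(-1)^{\langle X,Y\rangle}|Y\rangle .$$

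## 2. Complementarity problems that follow a chain.

In Section 2.1 we define a simple model of computation with unit vectors and associate two LCPs with it. In Section 2.2 we locate their solutions. A tolerance $\varepsilon>0$ is fixed throughout.

### 2.1. The construction.

A *stage* consists of a finite set $\Omega$ of labels, a finite set $\Xi$ of symbols, and real matrices $U_\omega,V_\omega$ for each $\omega\in\Omega$. These matrices have norm at most $2$, and their columns $u_{\omega\xi},v_{\omega\xi}$, $\xi\in\Xi$, are unit vectors with

$$|\langle u_{\omega\xi},u_{\omega\xi'}\rangle|\le\varepsilon\quad\text{and}\quad\langle v_{\omega\xi},v_{\omega\xi'}\rangle\ge-\varepsilon\qquad(\xi\ne\xi').$$

Let $U$ and $V$ be the block diagonal matrices with these blocks, and put $d=|\Omega|^{-1/2}$. A *selection* is a vector

$$y=d\sum_{\omega\in\Omega}|\omega,\xi(\omega)\rangle$$

determined by a function $\xi:\Omega\to\Xi$. The vectors $y$, $a=Uy$, and $b=Vy$ have norm one, and

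$$\begin{aligned}&(U^Ta)_j=(V^Tb)_j=y_j=d&&\text{if }y_j>0,\\&|(U^Ta)_j|\le\varepsilon d,\quad(V^Tb)_j\ge-\varepsilon d&&\text{if }y_j=0.\end{aligned}\tag{2.1}$$

A *chain* of length $K$ consists of stages $(U_t,V_t)$ and matrices $\Gamma_t$ with $\|\Gamma_t\|\le1$, called *links*, for $1\le t\le K$. A *run* from a unit vector $b_0$ to $b_K$ is a sequence of selections $y_t$ such that $a_t=U_ty_t$ and $b_t=V_ty_t$ satisfy

$$\langle a_t,\Gamma_tb_{t-1}\rangle\ge1-\varepsilon^2/2 .\tag{2.2}$$

Expanding squares shows that (2.2) implies

$$\|\Gamma_tb_{t-1}-a_t\|\le\varepsilon\quad\text{and}\quad\|\Gamma_t^Ta_t-b_{t-1}\|\le\varepsilon.\tag{2.3}$$

Chains can be concatenated. Chains with the same label and symbol sets, indexed by a finite set $\Omega'$, can also be placed *side by side* by taking block diagonal stages and links. Their runs, scaled by $|\Omega'|^{-1/2}$, form a run of the combined chain, because the inner product in (2.2) becomes an average.

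Given a chain with $K\ge2$ and a unit vector $b_0$, define

$$\alpha_t=(1-1/K)^t,\qquad \pi_t=\alpha_{t-1}-\alpha_t=\alpha_{t-1}/K\quad(1\le t\le K),\qquad\pi_{K+1}=0 .$$

Then $1/4\le\alpha_t\le1$ for $0\le t\le K$. Put $g=U_1^T\Gamma_1b_0$, and $G_t=U_t^T\Gamma_tV_{t-1}$ for $t\ge2$. The unknown $x$ has one block $x_t$ for each stage. A bracket such as $[t>1]$ means that the term is present only when the condition holds.

The *symmetric problem* has $\mu=1/(2K^2)$ and

$$\begin{aligned}(Mx)_t&=U_t^TU_tx_t-[t>1]\,G_tx_{t-1}+[t<K]\,(V_t^TV_tx_t-G_{t+1}^Tx_{t+1})+\mu x_t,\\ q_t&=\theta_td_t\mathbf 1-[t=1]\,g,\qquad\theta_t=\pi_t-\pi_{t+1}-\mu\alpha_t .\end{aligned}$$

The *asymmetric problem* has $\mu=1/K$ and

$$\begin{aligned}(Mx)_t&=U_t^TU_tx_t+V_t^TV_tx_t-2[t>1]\,G_tx_{t-1}+\mu x_t,\\ q_t&=\theta_td_t\mathbf 1-2[t=1]\,g,\qquad\theta_t=2\pi_t-\mu\alpha_t .\end{aligned}$$

These definitions use the chain and $b_0$, but not the run.

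### 2.2. The solution.

We allow for rounding of the data from the outset.

LEMMA 2.1. *Suppose that $\varepsilon\le1/(4000K^2)$ and that $y_1,\dots,y_K$ is a run from $b_0$. For either problem above, let $\|M'-M\|\le\mu/1000$ and $\|q'-q\|\le\mu/1000$. Then $\|M'\|\le18$ and $\langle x,M'x\rangle\ge\frac\mu2\|x\|^2$ for all $x$. Moreover, the solution $x^*$ of* LCP$(q',M')$ *satisfies*

$$\|x^*-\bar x\|\le\sqrt K/100,\qquad\text{where }\bar x=(\alpha_1y_1,\dots,\alpha_Ky_K).$$

*Proof.* In both problems, $\langle x,Mx\rangle-\mu\|x\|^2$ is the sum over $t\ge2$ of

$$\|U_tx_t\|^2+\|V_{t-1}x_{t-1}\|^2-2\langle U_tx_t,\Gamma_tV_{t-1}x_{t-1}\rangle\ge0,$$

plus squares coming from the end blocks. Also $\|U_t^TU_t\|$, $\|V_t^TV_t\|$, and $\|G_t\|$ are at most $4$, so $\|M\|\le16+\mu$. The claims about $M'$ follow.

In the expression for $(M\bar x+q)_t$, replace $\Gamma_tb_{t-1}$ by $a_t$ and $\Gamma_{t+1}^Ta_{t+1}$ by $b_t$, and call the result $\bar w_t$. By (2.3), this changes each block by at most $4\varepsilon$. We check that $\bar w$ is nonnegative and complementary to $\bar x$.

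*Case 1: the symmetric problem.* Here

$$\bar w_t=-\pi_tU_t^Ta_t+\pi_{t+1}V_t^Tb_t+\mu\alpha_ty_t+\theta_td_t\mathbf 1 .$$

By (2.1) and the choice of $\theta_t$, this vanishes on the support of $y_t$. Its other entries are at least $(\theta_t-2\varepsilon\pi_t)d_t$. Since $\pi_t-\pi_{t+1}\ge\pi_t/K$ and $\mu\alpha_t\le\pi_t/(2K)$, we have $\theta_t\ge\pi_t/(2K)$. These entries are therefore nonnegative.

*Case 2: the asymmetric problem.* Now

$$\bar w_t=(\alpha_t-2\alpha_{t-1})U_t^Ta_t+\alpha_tV_t^Tb_t+\mu\alpha_ty_t+\theta_td_t\mathbf 1 .$$

This again vanishes on the support of $y_t$. Its other entries are at least $(\theta_t-3\varepsilon\alpha_{t-1})d_t$, which is nonnegative because $\theta_t\ge\alpha_{t-1}/K$.

In both cases $\bar x$ solves LCP$(q'-e,M')$, where $e=M'\bar x+q'-\bar w$. As $\|\bar x\|\le\sqrt K$, we have $\|e\|\le(4\varepsilon+\mu/500)\sqrt K$. Inequality (1.1) and $\mu\ge1/(2K^2)$ now give

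$$\|x^*-\bar x\|\le\frac2\mu\|e\|\le(16\varepsilon K^2+0.004)\sqrt K\le\sqrt K/100 .\qquad\square$$

## 3. Chains that evaluate circuits.

A direct simulation would use the entire memory of a circuit as one symbol, which requires exponential dimension. We store short random sketches instead. Section 3.1 computes with sketches, Section 3.2 realizes that computation by a chain, and Section 3.3 states the reduction. All random choices are enumerated as labels, so the construction is deterministic.

Fix an integer $J\ge2$, and set

$$\nu=2J^2,\qquad\varepsilon=2^{1-J/2}.$$

### 3.1. Sketch programs.

The *state* of a sketch program is a function $h$ from a set $\Omega$ of labels to bit strings of a fixed length, called *values*. The state depends on the input of the program. The label sets and the operations do not. There are two operations.

- **Push.** For a fixed finite set $\Omega'$ and a fixed function $f$, replace $h$ by the state $(\omega,\omega')\mapsto f(\omega,\omega',h(\omega))$ on $\Omega\times\Omega'$. If $\Omega'$ is a single point, we call this a *lookup*.
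- **Pop.** Suppose that the labels are all pairs $(\omega,A)$ with $A\in\mathbb F^{J\times2J}$, and that $h(\omega,A)=AX(\omega)$ for some $X(\omega)\in\mathbb F^{2J\times\nu}$. Replace $h$ by the state $\omega\mapsto X(\omega)$.

Lookups can rearrange values and pad them with zeros. Thus a pop also applies when $X$ has fewer than $\nu$ columns.

A *stack* of height $k$ is a tuple $A=(A_1,\dots,A_k)$ of matrices in $\mathbb F^{J\times2J}$. Identify $\mathbb F^{2J}$ with $\mathbb F^J\otimes\mathbb F^2$. The stack defines a linear map $R_A:(\mathbb F^2)^{\otimes k}\to\mathbb F^J$ by

$$R_\emptyset(1)=(1,0,\dots,0)^T,\qquad R_{(A_1,\dots,A_k)}=A_k\big(R_{(A_1,\dots,A_{k-1})}\otimes I_2\big).\tag{3.1}$$

We call the tensor factors *legs*, and the last one the *top* leg. By (3.1), a value obtained by applying $R_A$ to some legs of a tensor has the form $A_kX$. Popping $A_k$ yields the same value with $R_A$ replaced by $R_{(A_1,\dots,A_{k-1})}\otimes I_2$. We say that this *exposes* the top leg.

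LEMMA 3.1. *Let a circuit with one output have size $S\ge2$ and depth $T\ge1$, and let $m=\lceil\log_2(S+1)\rceil$. For an input $z$, let $x^0\in(\mathbb F^2)^{\otimes m}$ list a constant $1$, the bits of $z$, and zeros. There is a sketch program with $O(Tm)$ operations that takes the state $A\mapsto R_Ax^0$, defined on stacks of height $m$, to a state with one label whose value is the output of the circuit. Its labels have $O(mJ^2)$ bits and its values have $O(J^3)$ bits.*

*Proof.* Assign a coordinate to each gate. Let $F$ update all gates simultaneously and leave the other coordinates unchanged. The output is then a fixed coordinate of $F^T(x^0)$, the $T$th iterate.

Every gate is a polynomial of degree at most two over $\mathbb F$, and one coordinate of $x$ is always $1$. Hence, for a fixed tensor $W$,

$$F(x)(s)=\sum_{s',s''\in\{0,1\}^m}W(s,s',s'')\,x(s')\,x(s'').$$

We take the state $A\mapsto R_Ax$ to $A\mapsto R_AF(x)$ in three steps.

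*Step 1: copy.* Let $x^{(i)}$ be $x$ with its legs in the order

$$(1,\dots,m-i;\ \ m,m-1,\dots,m-i+1).$$

After $i$ rounds, the label consists of a stack $A$ of height $m-i$ and stacks $B,C$ of height $i$. The value is the pair of $J\times J$ matrices

$$(R_A\otimes R_B)x^{(i)}\quad\text{and}\quad(R_A\otimes R_C)x^{(i)} .$$

For $i=0$ this state is obtained by a lookup. Written next to each other, the two matrices equal $A_{m-i}X$, where $X$ is $2J\times2J$ and does not depend on $A_{m-i}$. Pop $A_{m-i}$, which exposes leg $m-i$ in both. Then push $B_{i+1}$ and $C_{i+1}$. Apply $B_{i+1}$ to the $B$-index and the exposed leg of the first tensor, and apply $C_{i+1}$ likewise to the second. By (3.1), the result is the state for $i+1$.

After $m$ rounds, a lookup gives the value $(R_Bx^{(m)},R_Cx^{(m)})$.

*Step 2: multiply.* Order the legs of $W$ as $(s_1,\dots,s_m,s'_m,\dots,s'_1,s''_m,\dots,s''_1)$. Push a new stack $A$ of height $3m$, and replace the value by

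$$R_AW\otimes R_Bx^{(m)}\otimes R_Cx^{(m)}\in\mathbb F^{J\times J\times J}.$$

This is a legal push because $W$ is fixed.

*Step 3: contract.* The value has the form $(R_A\otimes R_B\otimes R_C)Y$ for a tensor $Y$. Pop the top matrix of $A$ and then that of $C$. These pops involve $J^2$ and $2J^2$ columns, respectively. By a lookup, sum over equal indices of the two exposed legs. The value again has the form $(R_A\otimes R_B\otimes R_C)Y'$, where $Y'$ is $Y$ with those legs contracted.

Do this $m$ times with $C$ and then $m$ times with $B$. By the ordering of the legs, the remaining tensor is $F(x)$. A lookup gives $R_AF(x)$.

Perform these three steps $T$ times. Finally, pop the $m$ matrices of $A$, each time fixing the exposed leg to the corresponding address bit of the output gate. A last lookup extracts the output. At most $5m$ matrices are present in a label at any time, and values have at most $4J^3$ bits. □

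### 3.2. Realizing the operations.

We represent a state $h$ on $\Omega$ by the unit vector

$$\Psi(h)=|\Omega|^{-1/2}\sum_{\omega\in\Omega}|\omega,h(\omega)\rangle .$$

A chain *realizes* an operation if, whenever the operation takes $h$ to $h'$, the chain has a run from $\Psi(h)$ to $\Psi(h')$.

LEMMA 3.2. *A push applied to values of $v$ bits is realized by a chain of length $v+1$.*

*Proof.* The first link is the isometry $|\omega,\xi\rangle\mapsto|\Omega'|^{-1/2}\sum_{\omega'}|\omega,\omega',\xi\rangle$. The other links are identities. Every stage has labels $\Omega\times\Omega'$ and $U=I$.

In the first stage, the block of $V$ for $(\omega,\omega')$ sends $|\xi\rangle$ to $|\xi,f(\omega,\omega',\xi)\rangle$. In each of the next $v$ stages, it deletes the first bit of the symbol. The columns of $V$ are standard basis vectors, each occurring at most twice. Their inner products are thus nonnegative, and $\|V\|\le\sqrt2$. □

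A pop cannot be treated so directly. A single stage with symbol $X$ would have $2^{2J\nu}$ unit columns in dimension $2^{2J^2+J\nu}$, and its norm would be enormous. The next proof avoids this by using the fact that, over $\mathbb F$, invertible matrices and matrices of corank one both have constant density.

LEMMA 3.3. *A pop is realized by a chain of length $J+1$. If the labels of the state have $\ell$ bits, all matrices in this chain have dimensions $2^{\ell+O(J^3)}$.*

*Proof.* Since chains can be placed side by side, it suffices to treat a single $\omega$. We need one chain that, for every $X\in\mathbb F^{2J\times\nu}$, has a run from

$$b_0=2^{-J^2}\sum_{A\in\mathbb F^{J\times2J}}|A,AX\rangle$$

to $|X\rangle$. Let $\mathcal R_r$ be the set of matrices of rank $r$ in $\mathbb F^{2J\times\nu}$, and define

$$\phi_r=|\mathcal R_r|^{-1/2}\sum_{Y\in\mathcal R_r}(-1)^{\langle X,Y\rangle}|Y\rangle .$$

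We pass through $\phi_J,\phi_{J+1},\dots,\phi_{2J}$.

Two elementary facts will be used. First, a uniform $k\times k'$ matrix over $\mathbb F$ has rank less than $k$ with probability at most $2^{k-k'}$. Second, a surjection $p:\mathcal Z\to\mathcal R_r$ with fibers of equal size defines an isometry $\Lambda$ that sends $|Y\rangle$ to the normalized indicator of $p^{-1}(Y)$, and

$$\Lambda\phi_r=|\mathcal Z|^{-1/2}\sum_{\zeta\in\mathcal Z}(-1)^{\langle X,p(\zeta)\rangle}|\zeta\rangle.\tag{3.2}$$

The surjections below have equal fibers because they commute with the action of $GL_{2J}(\mathbb F)\times GL_\nu(\mathbb F)$, which is transitive on $\mathcal R_r$.

*Step 1: from $b_0$ to $\phi_J$.* Apply the Hadamard transform to the second register of $b_0$. The result is the normalized sum of

$$(-1)^{\langle X,A^TD\rangle}|A,D\rangle$$

over all $A\in\mathbb F^{J\times2J}$ and $D\in\mathbb F^{J\times\nu}$. The pairs in which both matrices have rank $J$ form a fraction $\tau\ge1-2^{1-J}$ of all pairs. The map $(A,D)\mapsto A^TD$ sends them onto $\mathcal R_J$. Let $\Lambda$ be its isometry, and let $\Gamma$ be the Hadamard transform followed by $\Lambda^T$. Then $\|\Gamma\|\le1$, and (3.2) gives

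$$\langle\phi_J,\Gamma b_0\rangle=\sqrt\tau\ge1-2^{1-J}=1-\varepsilon^2/2.\tag{3.3}$$

*Step 2: from $\phi_{s-1}$ to $\phi_s$, for $J<s\le2J$.* Let $\mathcal Z^-$ and $\mathcal Z^+$ be the sets of $s\times s$ matrices of rank $s-1$ and $s$. We have

$$|\mathcal Z^+|=2^{s^2}\prod_{i=1}^s(1-2^{-i})\ge2^{s^2}/4 .$$

A matrix of rank $s-1$ is specified by its kernel, its image, and an isomorphism between spaces of dimension $s-1$. Therefore

$$|\mathcal Z^-|=(2^s-1)^2|GL_{s-1}(\mathbb F)|\ge(2^s-1)2^{s-1}|GL_{s-1}(\mathbb F)|=|\mathcal Z^+|.$$

For $\xi\in\mathbb F^{s\times s}$ define the unit vectors

$$u_\xi=|\mathcal Z^-|^{-1/2}\sum_{Z\in\mathcal Z^-}(-1)^{\langle\xi,Z\rangle}|Z\rangle,\qquad v_\xi=|\mathcal Z^+|^{-1/2}\sum_{Z\in\mathcal Z^+}(-1)^{\langle\xi,Z\rangle}|Z\rangle .$$

The matrices with these columns have orthogonal rows of squared length $2^{s^2}/|\mathcal Z^\pm|\le4$. Their norms are thus at most $2$.

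In either family, the inner product of the columns $\xi$ and $\xi'$ is $\chi(\xi+\xi')$, where $\chi(\eta)$ is the mean of $(-1)^{\langle\eta,Z\rangle}$ over $\mathcal Z^\pm$. Parseval's identity gives

$$\sum_\eta\chi(\eta)^2=2^{s^2}/|\mathcal Z^\pm|\le4 .$$

Moreover, $\chi(G\eta)=\chi(\eta)$ for every invertible $G$. If $\eta\ne0$, its orbit has at least $2^s-1\ge2^J$ elements, since a nonzero column of $\eta$ can be sent to any nonzero vector. Hence $|\chi(\eta)|\le2\cdot2^{-J/2}=\varepsilon$.

These columns therefore define a stage. As its labels we take all pairs $P\in\mathbb F^{2J\times s}$, $P'\in\mathbb F^{s\times\nu}$ of rank $s$, with the same two blocks for every label. Select the symbol

$$\xi(P,P')=P^TXP'^T,\qquad\text{so that}\qquad\langle\xi(P,P'),Z\rangle=\langle X,PZP'\rangle .$$

The map $(P,P',Z)\mapsto PZP'$ is onto $\mathcal R_{s-1}$ when $Z$ ranges over $\mathcal Z^-$, and onto $\mathcal R_s$ when $Z$ ranges over $\mathcal Z^+$. Let $\Lambda_s^-$ and $\Lambda_s^+$ be the corresponding isometries. By (3.2), this selection has

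$$a=\Lambda_s^-\phi_{s-1}\quad\text{and}\quad b=\Lambda_s^+\phi_s .$$

The link into the first of these $J$ stages is $\Lambda_{J+1}^-\Gamma$, which satisfies (2.2) by (3.3). The link between stages $s$ and $s+1$ is $\Lambda_{s+1}^-(\Lambda_s^+)^T$, for which the inner product in (2.2) equals $1$.

*Step 3: from $\phi_{2J}$ to $|X\rangle$.* Since $\nu\ge3J$, the set $\mathcal R_{2J}$ has density at least $1-2^{-J}$ in $\mathbb F^{2J\times\nu}$. The inner product of $\phi_{2J}$ with the Hadamard transform of $|X\rangle$ is the square root of this density, so it is at least $1-\varepsilon^2/2$. The last link is $(\Lambda_{2J}^+)^T$ followed by the Hadamard transform. The last stage has one label, $U=V=I$, and selected symbol $X$.

No stage or link depends on $X$, and all indices have $O(J\nu)=O(J^3)$ bits. □

### 3.3. The reduction.

We say that $M$ is a *red–black matrix with parameter $\kappa$* if

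$$M=\begin{pmatrix}I&-E\\-E&I\end{pmatrix},\qquad E=E^T,\qquad\|E\|\le1-1/\kappa.\tag{3.4}$$

Such a matrix lies in $\mathrm{Con}(\kappa)$, and $M/2\in\mathrm{Sym}(2\kappa)$.

THEOREM 3.4. *For every circuit with one output, size $S\ge2$, and depth $T\ge1$, there are a rational matrix $M$, a map $z\mapsto q(z)$, and a vector $c$ with entries in $\{0,\pm1\}$ such that:*

(i) *each instance $(q(z),M)$ has $2^{O(\log^3S)}$ bits, and $q(z)$ is computed from $z$ by a circuit of depth $\operatorname{polylog}S$ and size $2^{O(\log^3S)}$;*

(ii) *for every approximate solution $\hat x$ of* LCP$(q(z),M)$*, the number $\langle c,\hat x\rangle$ is positive if the circuit outputs $1$ on input $z$, and negative otherwise;*

(iii) *$M$ is red–black with parameter $O(T^2\log^8S)$.*

*The same holds with* (iii) *replaced by $M\in\mathrm{Mon}(\kappa)$, where $\kappa=O(T\log^4S)$.*

*Proof.* Take $J=\lceil c_0\log_2S\rceil$ for a constant $c_0$. Lemmas 3.1–3.3 give a chain of length $K_0=O(TmJ^3)$ whose matrices have dimensions $2^{O(\log^3S)}$. For each input $z$, it has a run from $b_0=\Psi(A\mapsto R_Ax^0)$ to $|o\rangle\in\mathbb R^2$, where $o$ is the output bit.

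Append $K_0$ stages with one label, two symbols, $U=V=I$, and identity links. The length is now $K=2K_0=O(T\log^4S)$. Since $T\le S$, a sufficiently large absolute constant $c_0$ ensures that $\varepsilon=2^{1-J/2}\le1/(4000K^2)$.

Form either problem of Section 2.1. The input enters only through $g=U_1^T\Gamma_1b_0$. Each entry of $b_0$ is a fixed constant times a conjunction of $J$ affine functions of $z$ over $\mathbb F$. Round the fixed coefficients to $O(\log^3S)$ binary digits, preserving symmetry in the symmetric case. This yields data $(q',M')$ as required by Lemma 2.1. Each entry of $q'$ is a sum of $2^{O(\log^3S)}$ terms, which proves (i).

Let $\langle c,x\rangle=\sum_{t>K/2}(x_{t,1}-x_{t,0})$, so that $\|c\|=\sqrt K$. In these blocks $\bar x_t=\alpha_t|o\rangle$. Thus $\langle c,\bar x\rangle$ has the sign required in (ii) and has absolute value at least $K/8$. By Lemma 2.1, $\|x^*\|\le1.01\sqrt K$, and any approximate solution satisfies

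$$\|\hat x-\bar x\|\le0.101\sqrt K+0.01\sqrt K<\sqrt K/8 .$$

This proves (ii) for $(q',M')$.

Now divide the data by $18$, which leaves the solution unchanged. In the asymmetric case, $M'/18\in\mathrm{Mon}(36K)$, and we are done.

In the symmetric case, $H=M'/18$ has eigenvalues in $[1/(72K^2),1]$. Use the matrix (3.4) with $E=I-H$, and the vector $(q',q')/18$. The parameter is $72K^2$, and substitution shows that the solution is $(x^*,x^*)$. The average of the two halves of an approximate solution is an approximate solution of LCP$(q',M')$. Hence (ii) holds with the vector $(c,c)$. □

## 4. Parallel complexity.

Section 4.1 recalls an algorithm that matches the reduction. Section 4.2 proves the equivalence, and Section 4.3 applies it to two-phase methods.

### 4.1. The algorithm.

The following is the modulus, or Peaceman–Rachford, iteration. Its rates are known [10, 16]. We include the short argument because we need it in the bit model. Set

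$$(\lambda,\gamma)=\big(\lceil\sqrt\kappa\rceil,\,1/\lceil\sqrt\kappa\rceil\big)\ \text{ on }\mathrm{Con}(\kappa),\qquad(\lambda,\gamma)=(\kappa,1)\ \text{ on }\mathrm{Mon}(\kappa).$$

> **Algorithm 4.1.** Modulus iteration.
> **Input:** $M$, $q$, $\lambda$, and $\gamma$. If $q\ge0$, return $0$.
> Compute $Q=(\gamma I-M)(\gamma I+M)^{-1}$. Set $p^0=0$ and $k=\lceil\lambda\ln(60\lambda)\rceil$.
> **for** $i=0,\dots,k-1$
> &emsp;Set $p^{i+1}=Q(|p^i-q|-q)$, with componentwise absolute value.
> **end**
> **Output:** $[p^k-q]^+/\gamma$.

LEMMA 4.1. *For $N$-bit instances in either class with $\kappa\le N$, an approximate solution is computed by a circuit of size $N^{O(1)}$ and depth $\lambda\operatorname{polylog}N$.*

*Proof.* The definition of either class gives

$$\gamma^2\|x\|^2+\|Mx\|^2\le2\lambda\gamma\langle x,Mx\rangle .$$

Expanding $\|(\gamma I\mp M)x\|^2$, we obtain

$$\|Q\|^2\le\frac{1-1/\lambda}{1+1/\lambda}\le e^{-2/\lambda}.$$

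Put $p^*=(\gamma I-M)x^*$ and $w^*=Mx^*+q$. Then $p^*-q=\gamma x^*-w^*$. Complementarity gives

$$[p^*-q]^+=\gamma x^*\quad\text{and}\quad|p^*-q|-q=(\gamma I+M)x^* .$$

Thus $p^*$ is a fixed point of the iteration, and $\|p^*\|\le3\|x^*\|$. In exact arithmetic the output has error at most $(3/\gamma)e^{-k/\lambda}\|x^*\|\le\|x^*\|/20$.

If $q\not\ge0$, then $(Mx^*)_i\ge-q_i\ge2^{-N}$ for some $i$, so $\|x^*\|\ge2^{-N-1}$. The iteration is nonexpansive, so rounding errors at most add. Rounding each iterate to $N^{O(1)}$ digits therefore costs at most another $\|x^*\|/20$. The exact rational matrix $Q$ is computable in polynomial size and polylogarithmic depth [2, 6], and so is each iteration. □

### 4.2. The equivalence.

Our main result follows.

THEOREM 4.2. *For every $\sigma\in(0,1]$, the following statements are equivalent.*

(a) *Circuits have exponent $\sigma$.*

(b) *The class* Sym *has exponent $\sigma/2$.*

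(c) *The class* Con *has exponent $\sigma/2$.*

(d) *The class* Mon *has exponent $\sigma$.*

*All four hold for $\sigma=1$. If they hold for some $\sigma<1$, then they hold for every $\sigma>0$. The equivalence remains valid if the solvers in* (b)–(d) *may depend on $M$, or are randomized with success probability $2/3$.*

*Proof.* Assume (a), and apply it to each output bit of the circuits in Lemma 4.1. The resulting circuits have depth $\lambda^\sigma\operatorname{polylog}N$ and size $2^{\operatorname{polylog}N}$. This proves (c) and (d). Statement (c) implies (b) by inclusion.

Assume (b) or (d), and consider one output of a circuit of size $S$ and depth $T$. Form the corresponding instance of Theorem 3.4, dividing the data by two in case (b). Then $\log N=O(\log^3S)$. Compute $q(z)$, run the solver with $M$ fixed, and test the sign of $\langle c,\hat x\rangle$. In case (b) the depth is

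$$(T^2\log^8S)^{\sigma/2}\operatorname{polylog}S=T^\sigma\operatorname{polylog}S,$$

and in case (d) it is $(T\log^4S)^\sigma\operatorname{polylog}S$. The size is $2^{\operatorname{polylog}S}$ in both cases. This proves (a), and it allows the solver to depend on $M$.

If the solver is randomized, take the majority of $O(S)$ independent copies. The error probability is then below $2^{-S}$, so some fixed choice of the random bits works for all inputs [1]. The majority adds depth $O(\log S)$.

Statement (a) is trivial for $\sigma=1$. If it holds for $\sigma$, applying it twice gives depth $T^{\sigma^2}\operatorname{polylog}S$ and size $2^{\operatorname{polylog}S}$. Repeating this a fixed number of times proves the remaining claim. □

Two consequences deserve mention.

- The infimum of the exponents of Sym is either $1/2$ or $0$. For instance, a solver of depth $\kappa^{0.49}\operatorname{polylog}N$ would yield solvers of depth $\kappa^\delta\operatorname{polylog}N$ for every $\delta>0$, at quasi-polynomial size.
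- Such a solver would also perform $T$ successive squarings modulo a given $b$-bit integer in depth $T^\delta\operatorname{polylog}(Tb)$ and size $2^{\operatorname{polylog}(Tb)}$. This would contradict the sequentiality conjecture behind time-lock puzzles [22], taken against circuits of quasi-polynomial size.

### 4.3. Two-phase methods.

On a red–black matrix, a projected gradient, Jacobi, Gauss–Seidel, or successive overrelaxation sweep in the natural order consists of at most two simultaneous block updates. It therefore has polylogarithmic depth. The same is true of a linear solve on any subspace. It is also true of an exact projected search, because the at most $n+1$ quadratic pieces of the search path can be examined independently. The next result thus covers methods assembled from these operations in finite precision.

COROLLARY 4.3. *Assume that circuits have no exponent less than one, and let $\beta<1/2$. Consider a deterministic or randomized method for* BQP$(q,M)$ *on red–black matrices with parameter $\kappa\le N$, where $N$ bounds the input length. Suppose that its initialization and each of its iterations are computed by circuits of depth $\operatorname{polylog}N$ and size $2^{\operatorname{polylog}N}$, which may depend on $M$. Then the method cannot guarantee an approximate solution, with probability $2/3$, within $\kappa^\beta\operatorname{polylog}N$ iterations.*

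*Proof.* We may assume that $\beta>0$. Unrolling the iterations gives a solver of depth $\kappa^\beta\operatorname{polylog}N$ for red–black instances. Up to scaling, the proof that (b) implies (a) uses only such instances. Hence circuits have exponent $2\beta<1$, a contradiction. □

## 5. Conclusions.

The projected gradient splitting solves the problems in $\mathrm{Con}(\kappa)$ in about $\kappa$ iterations, and one inverse matrix reduces this to about $\sqrt\kappa$. We have shown that any further polynomial gain in parallel time, at quasi-polynomial size, is equivalent to a polynomial reduction in the depth of all circuits. The statement covers every way of choosing subspaces, preconditioners, and weights that can itself be carried out in polylogarithmic depth and quasi-polynomial size. It also permits unlimited preprocessing of $M$. By Theorem 4.2, the hypothesis of Corollary 4.3 is necessary, so removing it would amount to proving a circuit depth lower bound.

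The results have limits. They concern depth in the bit model and do not bound total work. They do not cover Gauss–Seidel sweeps in arbitrary orders, which need not be parallelizable. The hard instances have quasi-polynomial dimension, so they say nothing against iteration bounds that are polynomial in $n$, such as those of interior-point methods. We do not know whether Theorem 3.4 holds with dimension polynomial in $S$.
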